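\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Uniform-in-Time Stability of Parameter Ensembles under a Lie Bracket Condition, with Applications to Sensitivity Analysis of Chaotic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity analysis, surrogate modeling, and trajectory fitting all involve running a differential equation from one initial state with many values of its parameters. In a chaotic system, each run depends sensitively on that initial state. We prove that a Lie bracket condition removes this sensitivity from the ensemble of runs. For any analytic system with bounded trajectories that satisfies the condition, the law of the ensemble is H\"older continuous in the initial state, in the $L^1$ sense, with constants independent of time. One scalar parameter, constant in time, can suffice in any dimension, and no hyperbolicity or ergodicity is assumed. If the flows are also mixing, we show that the ensemble converges to statistical equilibrium, in measure with respect to the initial state. When each parameter satisfies the bracket condition, this determines the long-time limits of the Sobol variances.

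For the Lorenz--63 system, the stability estimate holds on every compact box of positive parameters. For boxes near the classical values and almost every initial state in a neighborhood of the attractor, we obtain three further results for the $x$- and $y$-components. All first-order Sobol indices tend to zero and all total-order indices tend to one. Prescribed linear surrogate spaces whose dimension is subexponential in time capture a vanishing fraction of the variance. Finally, for a random true parameter and a long window, the least-squares cost of any bounded data-independent trial signal is, with high probability and up to an additive constant, nearly independent of the true parameter.
\end{abstract}

\section{Introduction}

The parameters of a differential equation model are seldom known exactly. A standard response is to fix the initial state, draw the parameters from a plausible range, and study the resulting ensemble of trajectories. Such ensembles are used to decide which parameters matter, to train surrogate models, and to search for the parameter that best fits the data. For chaotic systems, however, their long-time behavior is poorly understood. Ergodic theory describes many initial states evolving under one flow, whereas here one initial state evolves under many flows.

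Our starting point is the work of Ahmad, Biswas, and Hoffman \cite{ABH} on parameter estimation by nudging. To assess which Lorenz--63 parameters can be estimated from the $x$- or $y$-component, they compute Sobol indices and test ordinary least-squares fitting. In the chaotic regime, they find that all three first-order indices become close to zero, while all three total-order indices become close to one. They also find that least-squares fitting fails even though the initial state is known, with errors that hardly depend on the noise level. Their nudged cost functional, by contrast, recovers the parameters. These findings are numerical. We identify a general mechanism that produces such behavior of the indices and of the ordinary cost.

\subsection{Related Work and Motivation}

\paragraph{Parameter Sensitivity and Surrogate Models:}
Perturbed-parameter ensembles are widely used in climate modeling \cite{Murphy}. Sobol indices \cite{Sobol} divide the variance of such an ensemble among the parameters, and are often computed as functions of time \cite{AGS,BKP}. Polynomial chaos expansions, which provide both surrogates and estimates of these indices, are known to deteriorate over long times \cite{WK,BM}. We are not aware of an earlier theorem that identifies the limiting indices of a chaotic flow.

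\paragraph{Trajectory Fitting:}
The irregularity of long-window cost functionals in chaotic systems is well documented \cite{PVT}. Newey and Whitehead \cite{NW} recently illustrated it for Lorenz--63, together with the effect of nudging on the loss. McGoff and Nobel \cite{MN} proved that least squares can be inconsistent for model families of positive entropy under strong noise. The obstruction studied here is different. It is present without noise and concerns the information obtained by evaluating the cost.

\paragraph{Typical Parameters for a Given Initial State:}
The closest dynamical results concern families of interval maps. Schnellmann \cite{Sch1,Sch2} proved equidistribution and invariance principles with respect to the parameter, using expansion and a transversality condition along the chosen orbit. We treat flows in any dimension, under a condition that can be checked by differentiating the vector field. In exchange, our conclusions hold for typical initial states and not for a prescribed one.

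\paragraph{Averaging and Lie Brackets:}
Our main estimate is related to the velocity averaging lemmas of kinetic theory \cite{GLPS,GG}, with the parameter in the role of the velocity. Their usual nondegeneracy hypothesis requires the vector fields themselves to span the state space. It fails in dimension three or higher when a single parameter enters affinely. To use brackets instead, we adapt the iterated $TT^*$ argument developed for Radon transforms by Christ \cite{Christ} and by Christ, Nagel, Stein, and Wainger \cite{CNSW}. The same bracket condition appears for randomly switched systems \cite{BH}, in which the parameter is repeatedly redrawn. In our setting it is drawn only once, and switching occurs only within the proof.

\subsection{Contributions}

The first three results below concern analytic systems with bounded trajectories that satisfy the bracket condition of Definition~\ref{def:bracket}.
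\begin{itemize}
\item We prove that the parameter ensemble is H\"older continuous in the initial state, in the $L^1$ sense and uniformly for all $t\ge0$ (Theorem~\ref{thm:stable}).
\item We prove that mixing with respect to the initial state implies mixing with respect to the parameter, in measure over initial states. Under exponential mixing, convergence holds for almost every initial state, and prescribed linear surrogates of subexponential dimension cannot resolve the fluctuations (Theorem~\ref{thm:mix}).
\item For mixing flows in which each parameter satisfies the bracket condition, we compute the limits of all Sobol variances. The internal variability of the system is assigned entirely to the interaction of highest order (Theorem~\ref{thm:sobol}).
\item We verify the hypotheses for Lorenz--63 near the classical parameters and near the attractor. For almost every such initial state, we obtain the limits zero and one for the indices of $x$ and $y$, and an obstruction to long-window trajectory fitting (Theorems~\ref{thm:lorenz} and~\ref{thm:fit}).
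\end{itemize}

Section~\ref{sec:aspects} introduces the setting. Section~\ref{sec:general} contains the general theory, and Section~\ref{sec:lorenz} applies it to the Lorenz system. Section~\ref{sec:discussion} discusses the scope of the results. Two technical proofs are given in Appendix~\ref{app}.

\section{Aspects of Parameter Uncertainty}\label{sec:aspects}

\subsection{Parameter Ensembles}

Consider the model
\begin{equation}\label{model}
\dot X=F_\theta(X),\qquad X(0)=\xi\in\R^n,\qquad \theta\in\Theta,
\end{equation}
where $\Theta\subset\R^p$ is a product of nondegenerate compact intervals. We denote the solution by $\varphi_\theta^t(\xi)$. The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(A1)] The map $(X,\theta)\mapsto F_\theta(X)$ is real analytic on a neighborhood of $\R^n\times\Theta$.
\item[(A2)] The initial states range over a bounded open set $U$. There is a closed ball $\mathcal B$ such that $\varphi_\theta^t(\xi)\in\mathcal B$ for all $\xi\in U$, $\theta\in\Theta$, and $t\ge0$.
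\item[(A3)] The parameter is drawn from a product probability measure $\pi$ on $\Theta$ with bounded density.
\end{itemize}
The symbol $\E$ denotes expectation over the parameter, and $\norm{\cdot}_\pi$ is the norm of $L^2(\pi)$. We write $\norm{f}_\Lip$ for the supremum norm plus the Lipschitz constant. For an output $f$, only its values on $\mathcal B$ matter.

The \emph{parameter ensemble} $P_t^\xi$ is the joint law of $(\theta,\varphi_\theta^t(\xi))$. We compare ensembles in the Wasserstein distance
\[
W_1(P,P')=\sup\Bigl\{\int\psi\,d(P-P'):\ \psi\text{ is $1$-Lipschitz}\Bigr\}.
\]
Place $\Theta\times\mathcal B$ in the interior of a large cube, and let $e_k$, $k\in\mathbb Z^{p+n}$, be the Fourier characters of that cube. After subtraction of a constant, a $1$-Lipschitz function on $\Theta\times\mathcal B$ has a periodic extension of bounded Lipschitz norm. By Jackson's theorem, this extension is within $C/N$ of a trigonometric polynomial of degree $N$ with bounded coefficients. Therefore
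\begin{equation}\label{jackson}
W_1(P,P')\le \frac CN+C\sum_{|k|_\infty\le N}\Bigl|\int e_k\,d(P-P')\Bigr|,\qquad N\ge1.
\end{equation}

\subsection{The Bracket Condition}

\begin{definition}\label{def:bracket}
The model \eqref{model} satisfies the \emph{bracket condition} if the fields $F_\theta$, $\theta\in\Theta$, together with their iterated Lie brackets, span $\R^n$ at some point. The parameter $\theta_i$ satisfies the bracket condition if this holds when only $\theta_i$ varies, for some fixed value of the other parameters.
\end{definition}

Spanning is expressed by the nonvanishing of an analytic determinant. Hence the brackets then span on an open dense subset of $\R^n$. For the same reason, the condition on $\theta_i$ holds for almost every value of the other parameters once it holds for one.

\begin{rem}[A sufficient condition]\label{rem:kalman}
Suppose that $F_\theta(X_0)=0$ and that the pair $(DF_\theta(X_0),\partial_{\theta_i}F_\theta(X_0))$ is controllable. The repeated brackets of $F_\theta$ with $\partial_{\theta_i}F_\theta$ take the values $(-DF_\theta(X_0))^k\partial_{\theta_i}F_\theta(X_0)$ at $X_0$, so they span $\R^n$. This persists when the derivative in $\theta_i$ is replaced by a nearby difference quotient. Thus $\theta_i$ satisfies the bracket condition.

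For example, consider the Lorenz--96 system $\dot X_j=(X_{j+1}-X_{j-2})X_{j-1}-X_j+c_j$, $j\in\mathbb Z/n\mathbb Z$, $n\ge4$. Let $c_j=c\ne0$ for $j\neq1$, and let $c_1$ range over an interval containing $c$. At $c_1=c$, the Jacobian at the constant equilibrium is circulant, with eigenvalues $c(\omega-\omega^{-2})-1$, $\omega^n=1$. Distinct roots $\omega,\omega'$ can give the same eigenvalue only if $|\omega+\omega'|=1$, which requires $3\mid n$. The first coordinate vector has a nonzero component along every Fourier mode. Hence this single parameter satisfies the bracket condition whenever $3\nmid n$, including the usual case $n=40$.
\end{rem}

\subsection{Mixing}

\begin{definition}\label{def:mix}
The flow $\varphi_\theta$ is \emph{mixing on $U$} if there is a probability measure $\nu_\theta$ on $\mathcal B$ such that
\[
\int_U g\,\bigl(f\circ\varphi_\theta^t-\nu_\theta(f)\bigr)\,d\xi\longrightarrow0\qquad\text{as }t\to\infty
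\]
for all Lipschitz $f$ and $g$, where $\nu_\theta(f)=\int f\,d\nu_\theta$. It is \emph{exponentially mixing on $U$} if the constant function $1$ is an $L^2(U)$-limit of functions $\chi\in L^\infty(U)$, each of which admits constants $C,c>0$ with
\begin{equation}\label{expmix}
\Bigl|\int_U \chi\, g\,\bigl(f\circ\varphi_\theta^t-\nu_\theta(f)\bigr)\,d\xi\Bigr|\le Ce^{-ct}\norm{f}_\Lip\norm{g}_\Lip
\quad\text{for all $f$, $g$, and $t\ge0$.}
\end{equation}
\end{definition}

Exponential mixing implies mixing. The usual notion of exponential convergence to equilibrium is the special case $\chi=1$. We never require the constants to be uniform in $\theta$. For a given output $f$, we write
\[
m(\theta)=\nu_\theta(f),\qquad v(\theta)=\nu_\theta(f^2)-m(\theta)^2,\qquad \bar v=\E v(\theta).
\]
Thus $m$ is the equilibrium mean, and $\bar v$ measures the internal variability of the system. These functions are measurable, since $\nu_\theta(f)$ is a pointwise limit of continuous functions of $\theta$.

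\subsection{Parameter Sensitivity}

Let $Y_t^\xi(\theta)=f(\varphi_\theta^t(\xi))$ be the output at time $t$. Denote by $\E_i$ integration over $\theta_i$ alone, and put $[p]=\{1,\dots,p\}$. The operators
\[
H_I=\prod_{i\in I}(1-\E_i)\prod_{i\notin I}\E_i,\qquad I\subset[p],
\]
are mutually orthogonal projections on $L^2(\pi)$ whose sum is the identity. The \emph{Sobol variances} of $Y\in L^2(\pi)$ are $V_I(Y)=\norm{H_IY}_\pi^2$, $I\ne\emptyset$. The first-order and total-order indices are \cite{Sobol}
\[
S_i(Y)=\frac{V_{\{i\}}(Y)}{\Var Y},\qquad
S_i^{\rm tot}(Y)=\frac{\sum_{I\ni i}V_I(Y)}{\Var Y}.
\]

\section{Long-Time Behavior of Parameter Ensembles}\label{sec:general}

The function $f\circ\varphi_\theta^t$ may oscillate on exponentially small scales. Nevertheless, its derivative in the direction $F_\theta$ stays bounded, because moving the initial state along its own orbit only shifts time. This direction changes with $\theta$. We show that, under the bracket condition, averaging over $\theta$ turns regularity in this one direction into regularity in all directions.

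\subsection{An Averaging Estimate}

Fix a compact set $K\subset U$ and a closed ball $D\supset U$. Choose $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$. Choose $\varepsilon_0\in(0,1)$ so small that two properties hold. First, $\varphi_\theta^s(\supp\zeta)$ stays in a compact subset of $U$ for $|s|\le\varepsilon_0$ and $\theta\in\Theta$. Second, every composition of $n$ of the flows, with times in $[-3\varepsilon_0,3\varepsilon_0]$, is defined near $D$.

Let $\kappa\in C_c^\infty(-1,1)$ be a probability density, and set $\kappa_\varepsilon(s)=\varepsilon^{-1}\kappa(s/\varepsilon)$. For $0<\varepsilon\le\varepsilon_0$, define
\[
A_\theta u(\xi)=\zeta(\xi)\int\kappa_\varepsilon(s)\,u(\varphi_\theta^s(\xi))\,ds,
\]
extended by zero outside $U$. These operators are bounded on $L^2(U)$, uniformly in $\theta$ and $\varepsilon$. Their adjoints are
\begin{equation}\label{adjoint}
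A_\theta^*g(\xi)=\int\kappa_\varepsilon(s)\,(\zeta g)(\varphi_\theta^{-s}(\xi))\,\det D\varphi_\theta^{-s}(\xi)\,ds .
\end{equation}
In particular, $\norm{A_\theta^*g}_\Lip\le C\norm{g}_\Lip$. Since $\varphi_\theta^t\circ\varphi_\theta^s=\varphi_\theta^{t+s}$ and $F$ is bounded on $\mathcal B\times\Theta$, we also have
\begin{equation}\label{alongflow}
\bigl|A_\theta(f\circ\varphi_\theta^t)-\zeta\cdot(f\circ\varphi_\theta^t)\bigr|\le C\varepsilon\norm{f}_\Lip
\qquad\text{for all }t\ge0.
\end{equation}

\begin{prop}[Smoothing by parameter averaging]\label{prop:avg}
Assume the bracket condition. There are $C,\gamma_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $|h|\le1$, and $u\in L^2(\Theta\times U,\pi\otimes d\xi)$, the function $M=\E A_\theta u_\theta$ satisfies
\[
\norm{M(\cdot+h)-M}_{L^1(\R^n)}\le C\varepsilon^{-1}|h|^{\gamma_0}\bigl(\E\norm{u_\theta}_{L^2(U)}^2\bigr)^{1/2}.
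\]
\end{prop}

\begin{proof}
\emph{Step 1: Duality.} Let $b\in C_c^\infty(\R^n)$ with $|b|\le1$, and put $g=b(\cdot-h)-b$. Then $|g|\le2$ and
\[
g=\operatorname{div}G,\qquad G=-h\int_0^1b(\cdot-rh)\,dr,\qquad |G|\le|h|.
\]
The operator $\mathcal K=\E A_\theta A_\theta^*$ is nonnegative and self-adjoint on $L^2(U)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\Bigl|\int \bigl(M(\cdot+h)-M\bigr)\,b\Bigr|=\bigl|\E\langle u_\theta,A_\theta^*g\rangle\bigr|
\le\bigl(\E\norm{u_\theta}_{L^2(U)}^2\bigr)^{1/2}\langle\mathcal Kg,g\rangle^{1/2}.
\end{equation}

\emph{Step 2: Iteration.} From \eqref{adjoint}, we have $A_\theta A_\theta^*g(\xi)=\int a_\theta(r,\xi)\,g(\varphi_\theta^r(\xi))\,dr$, where
\[
a_\theta(r,\xi)=\zeta(\xi)\,\zeta(\varphi_\theta^r(\xi))\int\kappa_\varepsilon(r+s)\,\kappa_\varepsilon(s)\,
\det D\varphi_\theta^{-s}(\varphi_\theta^{r+s}(\xi))\,ds .
\]
This function is smooth, is compactly supported in $(-2\varepsilon,2\varepsilon)\times U$, and has $C^1$-norm at most $C\varepsilon^{-2}$. For $\vartheta=(\vartheta^1,\dots,\vartheta^n)\in\Theta^n$ and $s\in[-2\varepsilon_0,2\varepsilon_0]^n$, set
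\begin{equation}\label{Psi}
\Psi(\vartheta,s,\xi)=\varphi_{\vartheta^n}^{s_n}\circ\dots\circ\varphi_{\vartheta^1}^{s_1}(\xi),
\qquad J=\det\partial_s\Psi .
\end{equation}
Iterating $n$ times gives
\begin{equation}\label{iterate}
\mathcal K^ng(\xi)=\int_{\Theta^n}\int_{\R^n}a(\vartheta,s,\xi)\,g(\Psi(\vartheta,s,\xi))\,ds\,d\pi^{\otimes n}(\vartheta).
\end{equation}
Here $a$ is a product of $n$ factors $a_{\vartheta^j}$, evaluated at the successive points of the composition. It is compactly supported in $s\in(-2\varepsilon,2\varepsilon)^n$, and $|a|+|\nabla_sa|\le C\varepsilon^{-2n}$.

\emph{Step 3: Integration by parts.} The function $J$ is analytic on a connected neighborhood of the compact set $\Theta^n\times[-2\varepsilon_0,2\varepsilon_0]^n\times D$. By Lemma~\ref{lem:krener} in the appendix, it is not identically zero. The standard sublevel estimate for analytic functions, which follows from Weierstrass preparation and compactness, gives $C,\alpha>0$ such that, within this compact set,
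\begin{equation}\label{sublevel}
\bigl|\{|J|\le2\delta\}\bigr|\le C\delta^\alpha,\qquad 0<\delta\le1 .
\end{equation}
Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Split the integral \eqref{iterate} using the factors $1-\psi(J/\delta)$ and $\psi(J/\delta)$. By \eqref{sublevel} and (A3), the first part has $L^1(U)$-norm at most $C\varepsilon^{-2n}\delta^\alpha$. In the second part, $\partial_s\Psi$ is invertible and
\[
g\circ\Psi=\sum_{j,k}\bigl[(\partial_s\Psi)^{-1}\bigr]_{kj}\,\partial_{s_k}(G_j\circ\Psi).
\]
By Cramer's rule, the first $s$-derivatives of $a\,\psi(J/\delta)\,(\partial_s\Psi)^{-1}$ are bounded by $C\varepsilon^{-2n}\delta^{-2}$. After integration by parts, the second part is therefore bounded by $C\varepsilon^{-2n}\delta^{-2}|h|$. Taking $\delta=|h|^{1/(2+\alpha)}$ and using $|g|\le2$, we obtain
\[
\langle\mathcal K^ng,g\rangle\le C\varepsilon^{-2n}|h|^{\alpha/(2+\alpha)}.
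\]

\emph{Step 4: Return to the first power.} H\"older's inequality for the spectral measure of $\mathcal K$ associated with $g$ yields
\[
\langle\mathcal Kg,g\rangle\le\langle\mathcal K^ng,g\rangle^{1/n}\,\norm{g}_{L^2(U)}^{2-2/n}\le C\varepsilon^{-2}|h|^{2\gamma_0},
\qquad\gamma_0=\frac{\alpha}{2n(2+\alpha)}.
\]
Substituting this into \eqref{dual} and taking the supremum over $b$ completes the proof.
\end{proof}

\subsection{Stability with Respect to the Initial State}

Proposition~\ref{prop:avg} involves the flows only over short times, and \eqref{alongflow} is uniform in $t$. Combining them gives our main result.

\begin{theorem}[Uniform-in-time stability of parameter ensembles]\label{thm:stable}
Assume {\rm(A1)--(A3)} and the bracket condition. For every compact $K\subset U$, there are $C,\gamma,h_0>0$ such that the following estimates hold for all $|h|\le h_0$ and all $t\ge0$.
\begin{itemize}
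\item[(i)] For every Lipschitz output $f$ and every $w\in L^2(\pi)$,
\[
\int_K\bigl|\E\bigl[w\,(Y_t^{\xi+h}-Y_t^\xi)\bigr]\bigr|\,d\xi\le C\norm{w}_\pi\norm{f}_\Lip|h|^\gamma .
\]
\item[(ii)] The ensembles satisfy
\[
\int_KW_1\bigl(P_t^{\xi+h},P_t^\xi\bigr)\,d\xi\le C|h|^\gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $h_0$ so small that $\zeta=1$ on the $h_0$-neighborhood of $K$ and $h_0^{\gamma_0/2}\le\varepsilon_0$. Apply Proposition~\ref{prop:avg} to $u_\theta=w(\theta)\,f\circ\varphi_\theta^t$. By \eqref{alongflow}, the integral in (i) is at most
\[
C\norm{w}_\pi\norm{f}_\Lip\bigl(\varepsilon+\varepsilon^{-1}|h|^{\gamma_0}\bigr).
\]
The choice $\varepsilon=|h|^{\gamma_0/2}$ proves (i) with exponent $\gamma_0/2$.

Each character in \eqref{jackson} has the form $w(\theta)f(X)$, with $|w|=1$ and $\norm{f}_\Lip\le CN$. Applying (i) to real and imaginary parts bounds the integral in (ii) by
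\[
C/N+CN^{n+p+1}|h|^{\gamma_0/2}.
\]
Set $\gamma=\gamma_0/(2(n+p+2))$ and $N=\lceil|h|^{-\gamma}\rceil$. Both assertions then hold with this $\gamma$.
\end{proof}

Since $W_1$ is convex, part (ii) can be averaged over $h$. Thus, adding an independent initial error of size at most $r\le h_0$ changes the ensemble by at most $Cr^\gamma$, on average over $\xi\in K$, at every forecast time. By Remark~\ref{rem:kalman}, this applies to the $40$-dimensional Lorenz--96 system, which is dissipative, with an uncertain forcing at just one site.

\subsection{Mixing with Respect to the Parameter}

For mixing flows, let $P_\infty$ be the measure $\pi(d\theta)\,\nu_\theta(dX)$. It describes an ensemble in which every member is in statistical equilibrium.

\begin{theorem}[Convergence to equilibrium from one initial state]\label{thm:mix}
Assume {\rm(A1)--(A3)} and the bracket condition.
\begin{itemize}
\item[(i)] If $\varphi_\theta$ is mixing on $U$ for $\pi$-almost every $\theta$, then $\int_UW_1(P_t^\xi,P_\infty)\,d\xi\to0$ as $t\to\infty$.
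\item[(ii)] If $\varphi_\theta$ is exponentially mixing on $U$ for $\pi$-almost every $\theta$, then $W_1(P_t^\xi,P_\infty)\to0$ for almost every $\xi\in U$.
\item[(iii)] Under the hypothesis of {\rm(ii)}, let $f$ be Lipschitz. Let $E_1,E_2,\dots$ be subspaces of $L^2(\pi)$, chosen independently of $\xi$, with $\dim E_j\le e^{o(j)}$. Let $\Pi_j$ be the orthogonal projection onto $E_j$. Then, for almost every $\xi\in U$,
\begin{equation}\label{surrogate}
\lim_{t\to\infty}\norm{\Pi_{\lceil t\rceil}(Y_t^\xi-m)}_\pi=0
\qquad\text{and}\qquad
\liminf_{t\to\infty}\ \inf_{Z\in E_{\lceil t\rceil}}\norm{Y_t^\xi-Z}_\pi^2\ge\bar v .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Fix a compact set $K\subset U$ and an output with $\norm{f}_\Lip\le1$. Put $u_{\theta,t}=f\circ\varphi_\theta^t-m(\theta)$, so that $|u_{\theta,t}|\le2$. Let $\phi_r$ be a standard mollifier on $\R^n$ at scale $r$.

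(i) For $w\in L^2(\pi)$, set $M_t=\E[w\,u_{\theta,t}]$. Theorem~\ref{thm:stable}(i) gives $\norm{M_t-\phi_r*M_t}_{L^1(K)}\le C\norm{w}_\pi r^\gamma$ for small $r$ and all $t$. For fixed $r$, mixing and dominated convergence show that $\phi_r*M_t\to0$ pointwise and boundedly on $K$. Hence $M_t\to0$ in $L^1(K)$. Since $K$ is arbitrary and $M_t$ is bounded, $M_t\to0$ in $L^1(U)$. The assertion follows from \eqref{jackson}, on letting first $t\to\infty$ and then $N\to\infty$.

(iii) We prove this part before (ii). Fix $\varepsilon\in(0,\varepsilon_0]$.

\emph{Step 1: Uniform constants.} For an integer $k\ge1$, let $\mathcal R_{\theta,k}$ consist of all $\chi$ with $|\chi|\le k$ that satisfy \eqref{expmix} with $C=k$ and $c=1/k$. These sets are closed and convex in $L^2(U)$, contain $0$, and increase with $k$. It suffices to test \eqref{expmix} on countably many $f$, $g$, and $t$, so the graph of $\theta\mapsto\mathcal R_{\theta,k}$ is measurable. The point of $\mathcal R_{\theta,k}$ nearest to $1$ therefore depends measurably on $\theta$ \cite[Chapter~8]{AF}. Its distance from $1$ is at most $|U|^{1/2}$ and tends to zero as $k\to\infty$, for almost every $\theta$. By dominated convergence, we may fix $k$ and a measurable family $\chi_\theta\in\mathcal R_{\theta,k}$ such that
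\[
\E\norm{1-\chi_\theta}_{L^2(U)}^2\le\varepsilon^2 .
\]
Put $\tilde u_{\theta,t}=A_\theta(\chi_\theta u_{\theta,t})$. By \eqref{alongflow}, on $K$ we have
\[
|u_{\theta,t}-\tilde u_{\theta,t}|\le C\varepsilon+2A_\theta|1-\chi_\theta| .
\]
The right-hand side does not depend on $t$. Denote its $L^2(\pi)$-norm at the point $\xi$ by $R(\xi)$. Then $\norm{R}_{L^2(K)}\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $k$.

\emph{Step 2: Decay of one coefficient.} Let $\norm{w}_\pi=1$ and $\tilde M_t=\E[w\,\tilde u_{\theta,t}]$. In this step, $C'$ and $c'$ may depend on $\varepsilon$ and $k$, but not on $w$ or $t$. For $r\le1$, Proposition~\ref{prop:avg} gives
\[
\norm{\tilde M_t-\phi_r*\tilde M_t}_{L^1(K)}\le C'r^{\gamma_0}.
\]
On the other hand, \eqref{expmix} gives
\[
|\phi_r*\tilde M_t(\xi)|=\Bigl|\E\Bigl[w\int_U\chi_\theta\,u_{\theta,t}\,A_\theta^*\bigl(\phi_r(\xi-\cdot)\bigr)\Bigr]\Bigr|\le C'r^{-n-1}e^{-t/k}.
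\]
Taking $r=e^{-t/(k(n+2))}$, we find $\norm{\tilde M_t}_{L^1(K)}\le C'e^{-c't}$ with $c'>0$.

\emph{Step 3: Summation.} Applying Step 2 to each element of an orthonormal basis of $E_j$ yields
\[
\int_K\norm{\Pi_j\tilde u_{\cdot,t}(\xi)}_\pi\,d\xi\le C'e^{-c't}\dim E_j .
\]
These bounds are summable over the pairs $(j,t)$ with $j\ge1$ and $t\in\varepsilon\mathbb Z\cap[j-1,j]$. Hence the integrand tends to zero along these pairs for almost every $\xi\in K$. Every time in $[j-1,j]$ is within $\varepsilon$ of such a grid point, and $u_{\theta,t}$ is uniformly Lipschitz in $t$. Consequently,
\[
\limsup_{t\to\infty}\norm{\Pi_{\lceil t\rceil}u_{\cdot,t}(\xi)}_\pi\le R(\xi)+C\varepsilon
\qquad\text{for almost every }\xi\in K.
\]
The left-hand side is independent of $\varepsilon$ and has $L^2(K)$-norm at most $C\varepsilon$. It therefore vanishes almost everywhere. This proves the first assertion in \eqref{surrogate}.

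For the second assertion, we may enlarge each $E_j$ so that it contains $m$. The infimum is then
\[
\norm{Y_t^\xi-m}_\pi^2-\norm{\Pi_{\lceil t\rceil}(Y_t^\xi-m)}_\pi^2 .
\]
By the first assertion, the second term tends to zero and $\E[m(Y_t^\xi-m)]\to0$. Applying that assertion to $f^2$ and the space of constants gives $\E(Y_t^\xi)^2\to\E m^2+\bar v$. Thus the first term tends to $\bar v$.

(ii) Apply (iii) with a fixed one-dimensional space. It gives $\E[wY_t^\xi]\to\E[wm]$ almost everywhere, for each $w$ and each Lipschitz $f$. Only countably many pairs $(w,f)$ occur in \eqref{jackson}, so the conclusion follows.
\end{proof}

\begin{rem}[Sharpness of the exponential scale]
By Gr\"onwall's inequality, $Y_t^\xi$ is Lipschitz in $\theta$ with constant $Ce^{Lt}$, for some $L>0$. Step functions on a grid of mesh $e^{-(L+1)j}$ therefore approximate it with vanishing error for $t\le j$. Spaces of dimension $e^{O(j)}$ thus suffice. Part (iii) shows that spaces of dimension $e^{o(j)}$ do not, provided $\bar v>0$. This includes every polynomial chaos expansion whose degree grows subexponentially in time.
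\end{rem}

\subsection{Long-Time Limits of the Sobol Indices}

Every projection $H_I$ with $I\ne[p]$ averages over at least one parameter. The preceding results can therefore be applied to all but one term of the Sobol decomposition.

\begin{theorem}[Internal variability is a highest-order interaction]\label{thm:sobol}
Assume {\rm(A1)--(A3)}, let $p\ge2$, and suppose that every parameter satisfies the bracket condition. Let $f$ be Lipschitz.
\begin{itemize}
\item[(i)] For every compact $K\subset U$ and every $I\ne[p]$,
\[
\lim_{h\to0}\ \sup_{t\ge0}\int_K\norm{H_I(Y_t^{\xi+h}-Y_t^\xi)}_\pi^2\,d\xi=0 .
\]
\item[(ii)] Suppose that $\varphi_\theta$ is mixing on $U$ for $\pi$-almost every $\theta$. Then, as $t\to\infty$,
\[
V_I(Y_t^\xi)\to V_I(m)\quad(\emptyset\ne I\ne[p]),\qquad V_{[p]}(Y_t^\xi)\to V_{[p]}(m)+\bar v .
\]
If $\bar v>0$, it follows that
\[
S_i(Y_t^\xi)\to\frac{V_{\{i\}}(m)}{\Var m+\bar v},\qquad
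S_i^{\rm tot}(Y_t^\xi)\to\frac{\norm{m-\E_im}_\pi^2+\bar v}{\Var m+\bar v}.
\]
These limits hold in measure on $U$. If $\pi$-almost all the flows are exponentially mixing, they hold for almost every $\xi\in U$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $i\notin I$, so that $H_I=H_I\E_i$. For almost every value of the remaining parameters, the family obtained by varying $\theta_i$ satisfies the bracket condition.

(i) Theorem~\ref{thm:stable}(i), applied to this family with $w=1$, shows that
\[
\sup_{t\ge0}\int_K|\E_i(Y_t^{\xi+h}-Y_t^\xi)|^2\,d\xi\to0\qquad\text{as }h\to0.
\]
Here we used that the output is bounded. Integrating over the remaining parameters and applying dominated convergence proves (i).

(ii) By Fubini's theorem, almost every such family also satisfies the mixing hypothesis. Theorem~\ref{thm:mix}(i) and dominated convergence give
\[
\int_U\norm{\E_i(Y_t^\xi-m)}_\pi^2\,d\xi\to0 .
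\]
Under exponential mixing, Theorem~\ref{thm:mix}(ii), Fubini's theorem, and dominated convergence show that the integrand tends to zero for almost every $\xi$. Thus $H_IY_t^\xi\to H_Im$ in $L^2(\pi)$ for every $I\ne[p]$, in the stated sense.

The full family also satisfies the bracket condition, so Theorem~\ref{thm:mix} gives $\norm{Y_t^\xi}_\pi^2\to\norm{m}_\pi^2+\bar v$. The limit of $V_{[p]}$ follows by subtracting the squared norms of all the other components. The formulas for the indices then follow from their definitions.
\end{proof}

Part (i) requires no ergodic hypothesis. It says that any sensitive dependence on the initial state is carried by the single component $H_{[p]}Y_t^\xi$. This component contributes to every total-order index and to no first-order index.

\section{The Lorenz'63 System}\label{sec:lorenz}

We now consider the system \cite{Lorenz}
\begin{equation}\label{lorenz}
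\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z,
\end{equation}
with $\theta=(\sigma,\rho,\beta)$. Assumption (A2) holds for every compact box $\Theta\subset(0,\infty)^3$ and every bounded open set $U$, by the usual estimate for $x^2+y^2+(z-\sigma-\rho)^2$.

We use the following known description of the Lorenz attractor. There are a neighborhood $\Theta_0$ of $(10,28,8/3)$ and a bounded open neighborhood $U_0$ of the classical attractor, containing the origin, such that the following statements hold for each $\theta\in\Theta_0$. The constants may depend on $\theta$.
\begin{itemize}
\item[(L1)] There is a compactly supported invariant probability measure $\nu_\theta$ such that the orbit of almost every point of $U_0$ equidistributes with respect to $\nu_\theta$ \cite{Tucker,APPV}.
\item[(L2)] For Lipschitz $f$ and $g$, we have $|\nu_\theta(g\cdot f\circ\varphi_\theta^t)-\nu_\theta(g)\nu_\theta(f)|\le Ce^{-ct}\norm{f}_\Lip\norm{g}_\Lip$ \cite{AM16}.
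\item[(L3)] There is an open set $W$ with $C^1$ coordinates $(a,r)\in Q\times(-1,1)$, where $Q\subset\R^2$ is an open rectangle, such that $\varphi_\theta^t(\{a\}\times(-1,1))$ has diameter at most $Ce^{-ct}$. The projection of $\nu_\theta|_W$ onto $Q$ has a bounded density that is positive almost everywhere.
\end{itemize}
Statement (L3) records the standard local structure of $\nu_\theta$. The strong stable foliation is $C^{1+\alpha}$ \cite{AM17}. The measure is constructed by lifting and suspending the invariant density of a piecewise expanding interval map, which is the quotient of the return map along this foliation \cite{APPV,AM16}. That density has bounded generalized variation \cite{Keller}. It is therefore bounded, and bounded below by a positive constant on some interval. The set $W$ is a short flow box over the stable leaves belonging to this interval.

\subsection{Parameter Sensitivity for Lorenz'63}

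\begin{prop}\label{prop:lorenz}
The Lorenz system has the following properties.
\begin{itemize}
\item[(i)] On every box $\Theta\subset(0,\infty)^3$, each of $\sigma$, $\rho$, and $\beta$ satisfies the bracket condition.
\item[(ii)] For every $\theta\in\Theta_0$, the flow is exponentially mixing on $U_0$ in the sense of Definition~\ref{def:mix}.
\end{itemize}
\end{prop}

\begin{proof}
(i) The field $F=F_\theta$ is affine in each parameter. Its derivatives with respect to $\sigma$, $\rho$, and $\beta$ are $(y-x)\mathbf e_1$, $x\mathbf e_2$, and $-z\mathbf e_3$. Each derivative lies in the linear span of the corresponding one-parameter family. Where a scalar function $g$ is nonzero, the fields $g\mathbf e_j$ and $[F,g\mathbf e_j]$ span the same space as $\mathbf e_j$ and $\partial_jF$. It thus suffices to check that $\det(F,\mathbf e_j,\partial_jF)$ is not identically zero. Up to sign, these three determinants are
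\[
\beta z(\rho-z)-y^2,\qquad \sigma(\beta z-x^2),\qquad \sigma x(y-x).
\]

(ii) This is deduced from (L1)--(L3) in Appendix~\ref{app:mix}.
\end{proof}

By part (i), Theorem~\ref{thm:stable} and Theorem~\ref{thm:sobol}(i) apply in every positive parameter regime of \eqref{lorenz}. Near the classical values, we can also identify the limits.

\begin{theorem}[Limiting sensitivity of the Lorenz system]\label{thm:lorenz}
Let $\Theta\subset\Theta_0$ be any nondegenerate compact box, let $\pi$ satisfy {\rm(A3)}, and let $f=x$ or $f=y$. Fix subspaces $E_j$ as in Theorem~\ref{thm:mix}{\rm(iii)}. For almost every $\xi\in U_0$, the following limits hold as $t\to\infty$.
\begin{itemize}
\item[(i)] The ensemble $P_t^\xi$ converges to $P_\infty$.
\item[(ii)] For each of $\sigma$, $\rho$, and $\beta$, we have $S_i(Y_t^\xi)\to0$ and $S_i^{\rm tot}(Y_t^\xi)\to1$.
\item[(iii)] We have $\norm{\Pi_{\lceil t\rceil}Y_t^\xi}_\pi^2/\Var Y_t^\xi\to0$.
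\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:lorenz} and Theorems~\ref{thm:mix} and~\ref{thm:sobol}, it suffices to show that $m=0$ and $v>0$ on $\Theta$.

The flow commutes with $(x,y,z)\mapsto(-x,-y,z)$, and $f$ is odd under this map. Let $g$ be a smooth radial probability density supported in a small ball about the origin. Then $\int g\cdot f\circ\varphi_\theta^t\,d\xi=0$ for all $t$, and mixing gives $m(\theta)=0$.

If $v(\theta)=0$, then $f$ vanishes on the compact invariant set $\supp\nu_\theta$. When $f=x$, the first equation gives $y=0$ on this set. When $f=y$, it gives $\dot x=-\sigma x$, and boundedness in backward time forces $x=0$. In either case $\dot z=-\beta z$, so $z=0$ as well. Then $\nu_\theta$ is a point mass, which contradicts (L3).
\end{proof}

The limits in (ii) do not depend on the side lengths of $\Theta$. A parameter confined to an arbitrarily short interval therefore receives the same limiting total-order index as the other two.

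\begin{rem}[Exceptional states and the role of the brackets]
The exceptional set of initial states cannot be removed. If $\xi$ lies on the $z$-axis, then $x(t)=y(t)=0$ for every $\theta$.

Nor can the bracket condition be omitted from Theorem~\ref{thm:stable}. Fix the classical parameters in \eqref{lorenz}, and append an equation $\dot q=\theta-q$ with one uncertain parameter. The $x$-component is independent of this parameter. If the conclusion of Theorem~\ref{thm:stable} held, the proof of Theorem~\ref{thm:mix}(i) would give $x(t)\to0$ in $L^1(U_0)$. This contradicts $\int_{U_0}x(t)^2\,d\xi\to|U_0|\,v>0$.
\end{rem}

\subsection{Trajectory Fitting for Lorenz'63}

Suppose that the true parameter $\theta^*$ is drawn from $\pi$, that $\xi$ is known exactly, and that $\mathcal O_{\theta^*}(t)=f(\varphi_{\theta^*}^t(\xi))$ is observed without noise. Let $\langle\cdot,\cdot\rangle_T$ and $\norm{\cdot}_T$ denote the inner product and norm of $L^2([0,T],dt/T)$. The least-squares cost of a trial signal $g$ is
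\[
\mathcal C_T(g)=\norm{\mathcal O_{\theta^*}-g}_T^2 .
\]
In ordinary trajectory fitting, $g$ is the output of \eqref{lorenz} for a trial parameter. Subtracting the constant $\mathcal C_T(0)$ does not change the optimization problem.

\begin{theorem}[Loss of information in long-window fitting]\label{thm:fit}
Let $\Theta$, $\pi$, and $f$ be as in Theorem~\ref{thm:lorenz}. For almost every $\xi\in U_0$, there are numbers $\Delta_T$, tending to zero as $T\to\infty$, with the following properties.
\begin{itemize}
\item[(i)] For every $g\in L^2(0,T)$, which may depend on $\xi$ but not on $\theta^*$,
\[
\E\bigl|\mathcal C_T(g)-\mathcal C_T(0)-\norm{g}_T^2\bigr|^2\le\Delta_T\norm{g}_T^2 .
\]
\item[(ii)] Consider a deterministic algorithm that adaptively submits $N$ trial signals with $\norm{g}_T\le R$. Its only access to the data is to receive, for each signal, a number within $\eta>0$ of $\mathcal C_T(g)-\mathcal C_T(0)$. There is an admissible way of supplying these numbers such that, with probability at least $1-NR^2\Delta_T/\eta^2$, the algorithm returns one fixed answer that does not depend on $\theta^*$.
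\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\xi$ for which $P_t^\xi\to P_\infty$. Let $\theta,\theta'$ be independent with law $\pi$, and put $\Gamma_T=\E\langle\mathcal O_\theta,\mathcal O_{\theta'}\rangle_T^2$. We first show that $\Gamma_T\to0$. For fixed $b>0$, boundedness of the signals gives
\[
\langle\mathcal O_\theta,\mathcal O_{\theta'}\rangle_T
=\frac1T\int_0^T\frac1b\int_0^b\mathcal O_\theta(t+r)\,\mathcal O_{\theta'}(t+r)\,dr\,dt+O(b/T).
\]
By Jensen's inequality and independence,
\[
\Gamma_T\le\frac1T\int_0^T\frac1{b^2}\int_0^b\!\!\int_0^b
\bigl(\E[\mathcal O_\theta(t+r)\,\mathcal O_\theta(t+r')]\bigr)^2\,dr\,dr'\,dt+O(b/T).
\]
The inner expectation is the integral of the continuous function $(\theta,X)\mapsto f(\varphi_\theta^r(X))\,f(\varphi_\theta^{r'}(X))$ against $P_t^\xi$. As $t\to\infty$, it converges to $c(|r-r'|)$, where $c(s)=\E\,\nu_\theta(f\cdot f\circ\varphi_\theta^s)$. Hence
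\[
\limsup_{T\to\infty}\Gamma_T\le\frac1{b^2}\int_0^b\!\!\int_0^bc(|r-r'|)^2\,dr\,dr' .
\]
Since $m=0$, (L2) and dominated convergence give $c(s)\to0$. Letting $b\to\infty$ proves that $\Gamma_T\to0$.

The operator $g\mapsto\E[\langle\mathcal O_\theta,g\rangle_T\,\mathcal O_\theta]$ has Hilbert--Schmidt norm $\Gamma_T^{1/2}$. Therefore $\E\langle\mathcal O_{\theta^*},g\rangle_T^2\le\Gamma_T^{1/2}\norm{g}_T^2$. Since
\[
\mathcal C_T(g)-\mathcal C_T(0)-\norm{g}_T^2=-2\langle\mathcal O_{\theta^*},g\rangle_T,
\]
the assertion holds with $\Delta_T=4\Gamma_T^{1/2}$.

(ii) We use the standard argument for statistical query lower bounds \cite{Blum}. Answer $\norm{g}_T^2$ whenever this is admissible, and give the exact value otherwise. Let $g_1,\dots,g_N$ be the signals that the algorithm would submit if it always received the answer $\norm{g}_T^2$. They do not depend on $\theta^*$. By (i) and Chebyshev's inequality, all $N$ of these answers are admissible with probability at least $1-NR^2\Delta_T/\eta^2$. On this event, the algorithm follows that fixed run.
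\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:stable} shows that, for analytic systems with bounded trajectories, a condition on Lie brackets makes the parameter ensemble stable for all time, on average over the initial state. For mixing flows, Theorem~\ref{thm:mix} then shows that perturbing the parameters alone produces the same long-time statistics as perturbing both the parameters and the initial state.

These results bear on the use of sensitivity analysis in parameter estimation. Under the hypotheses of Theorem~\ref{thm:sobol}(ii), the late-time total effect of every parameter contains the same term $\bar v$. A total-order index close to one can therefore reflect internal variability alone, and it does not show that the parameter is easy to estimate. Differences between the limiting indices come only from the equilibrium mean $m$.

Theorem~\ref{thm:fit} gives a reason to assimilate data even when the initial state is known. It applies to any trial signal generated independently of the data. A nudged trajectory is driven by the data, so it is not subject to this obstruction. Indeed, for a sufficiently large nudging coefficient, its post-transient cost is $O(|\theta-\theta^*|^2)$ by \cite[Theorem~1]{ABH}. Our theorem also leaves room for methods that use short windows.

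The limit theorems for Lorenz--63 hold near $(10,28,8/3)$ and for almost every initial state in $U_0$. The experiments in \cite{ABH} use a $5\%$ box about $(10,30,8/3)$, the initial state $(1,1,1)$, and a finite time interval. Theorem~\ref{thm:stable} and Theorem~\ref{thm:sobol}(i) cover that box. We have not proved mixing throughout it, and our method does not decide whether a specified initial state is typical.

\medskip
\noindent{\bf Future directions:} We have not optimized the exponent $\gamma$. It would be useful to relate its best value to the number of brackets needed to span the state space. Another question is whether the $z$-axis is the only exceptional set in Theorem~\ref{thm:lorenz}(i). Finally, the proof uses Lebesgue measure on the state space, so an extension to dissipative partial differential equations would require a different notion of a typical initial state.

\appendix

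\section{Technical Proofs}\label{app}

The following lemma is Krener's accessibility argument \cite{Krener}, which we include for completeness.

\begin{lemma}[Nondegeneracy of composed flows]\label{lem:krener}
Under the bracket condition, the function $J$ in \eqref{Psi} is not identically zero on $\Theta^n\times(-\varepsilon_0,\varepsilon_0)^n\times D$.
\end{lemma}

\begin{proof}
Choose an open set $\Omega\subset D$ on which the brackets span $\R^n$, and fix $\xi\in\Omega$. We construct $\vartheta^1,\dots,\vartheta^k$ and a nonempty open subset of $(-\varepsilon_0,\varepsilon_0)^k$ on which
\[
(s_1,\dots,s_k)\mapsto\varphi_{\vartheta^k}^{s_k}\circ\dots\circ\varphi_{\vartheta^1}^{s_1}(\xi)
\]
is an embedding onto a submanifold $\Sigma_k\subset\Omega$. Start with $\Sigma_0=\{\xi\}$.

Let $k<n$. If every $F_\theta$ were tangent to $\Sigma_k$ everywhere, then all their brackets would be tangent as well, contrary to the choice of $\Omega$. Thus some $F_{\vartheta^{k+1}}$ is not tangent to $\Sigma_k$ at some point. After composition with its flow, the map has rank $k+1$ at the corresponding point with $s_{k+1}=0$. Restricting to a small neighborhood gives $\Sigma_{k+1}$. At $k=n$, we obtain a point where $J\ne0$.
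\end{proof}

\subsection{Proof of Proposition~\ref{prop:lorenz}(ii)}\label{app:mix}

Fix $\theta\in\Theta_0$ and omit it from the notation. Let $\mathcal R$ be the linear space of all $\chi\in L^\infty(U_0)$ that satisfy \eqref{expmix} for some $C,c>0$. It is closed under multiplication by Lipschitz functions. We show that it is dense in $L^2(U_0)$.

\emph{Step 1: Densities in the flow box.} Let $\omega$ be Lipschitz and compactly supported in $W$, with $0\le\omega\le1$. By (L3), the projection of $\omega\nu$ onto $Q$ has a bounded, compactly supported density $q_\omega$. For $\lambda\in C_c(-1,1)$, define $\chi$ on $W$ by
\[
\chi\,d\xi=q_\omega(a)\,\lambda(r)\,da\,dr .
\]
Since the coordinates are $C^1$, the function $\chi$ is bounded and compactly supported in $W$.

Let $\norm{f}_\Lip\le1$ and $\norm{g}_\Lip\le1$, extending $f$ to $\R^3$ if necessary. Put $f_0=f-\nu(f)$ and $\bar g(a)=\int\lambda(r)g(a,r)\,dr$. Using the contraction in (L3) twice, we obtain
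\begin{align*}
\int\chi\,g\cdot f_0\circ\varphi^t\,d\xi
&=\int_Qq_\omega(a)\,\bar g(a)\,f_0(\varphi^t(a,0))\,da+O(e^{-ct})\\
&=\int_W\omega\,\bar g\cdot f_0\circ\varphi^t\,d\nu+O(e^{-ct}).
\end{align*}
The function $\omega\bar g$, extended by zero, has Lipschitz norm bounded independently of $g$. By (L2), the last integral is exponentially small, uniformly in $f$ and $g$.

Now let $\omega$ and $\lambda$ increase to $1$ along sequences. By the positivity in (L3), the resulting countably many sets $\{\chi\ne0\}$ cover almost all of $W$.

\emph{Step 2: Transport to $U_0$.} For such a function $\chi$, a rational $s\ge0$, and $\psi\in C_c^\infty(U_0)$, define
\[
\chi'=\psi\cdot(\chi\circ\varphi^s)\cdot\det D\varphi^s .
\]
For $t\ge s$, a change of variables gives
\[
\int\chi'g\cdot f_0\circ\varphi^t\,d\xi=\int\chi\cdot\bigl((\psi g)\circ\varphi^{-s}\bigr)\cdot f_0\circ\varphi^{t-s}\,d\xi .
\]
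The function $(\psi g)\circ\varphi^{-s}$ has Lipschitz norm at most $C_{s,\psi}\norm{g}_\Lip$. Step 1 therefore shows that $\chi'\in\mathcal R$, since the times $t<s$ only affect the constant in \eqref{expmix}.

\emph{Step 3: Density.} Since $W$ is open and $\nu(W)>0$, (L1) implies that almost every point of $U_0$ visits $W$ at a rational time. The maps $\varphi^s$ are diffeomorphisms, so they preserve null sets in both directions. Hence countably many of the sets $\{\chi'\ne0\}$ cover almost all of $U_0$.

If $b\in L^2(U_0)$ is orthogonal to $\mathcal R$, then $\int b\chi'g\,d\xi=0$ for every Lipschitz $g$. Thus $b\chi'=0$ almost everywhere for each $\chi'$, and so $b=0$. This proves that $\mathcal R$ is dense. \qed

\end{document}
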